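# The Exact Price of Smoothness in Repeated Bilateral Trade

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to universal constants, the minimax regret of repeated bilateral trade against an adaptive $\sigma$-smooth adversary when the learner posts two budget-balanced prices and receives one or two bits of feedback. For every horizon $T$ and every $\sigma\in(0,1)$, it is of order
$$\min\Big\{(1-\sigma)T,\ \Big((1-\sigma)\ln\tfrac1{\sigma(1-\sigma)}\Big)^{1/4}T^{3/4}\Big\}.$$
For $\sigma\le1/2$ this is of order $\min\{T,\,T^{3/4}\ln^{1/4}(1/\sigma)\}$. The lower bound strengthens the $\Omega(T^{3/4})$ bound of Cesa-Bianchi, Cesari, Colomboni, Fusco, and Leonardi by an unbounded factor and removes its restriction $\sigma\le1/9$. The upper bound improves their dependence on $1/\sigma$ from polynomial to logarithmic and has no $\ln T$ factor. We also prove that i.i.d. instances cannot yield the new lower bound.

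## 1 Introduction

A seller owns an item, a buyer wants it, and each has a private value for it. An intermediary would like them to trade whenever the buyer's value is the larger one. In general, no truthful and individually rational mechanism achieves this without subsidies (Myerson and Satterthwaite, 1983). Cesa-Bianchi et al. (2021) proposed a more modest goal: to learn the best fixed price from repeated interactions. We work in the smoothed version of their model, due to Cesa-Bianchi et al. (2023, 2024).

**Definition 1** (Haghtalab et al., 2021). Let $\nu$ be the uniform distribution on $[0,1]^2$. A distribution $\mu$ on $[0,1]^2$ is *$\sigma$-smooth* if $\mu(A)\le\nu(A)/\sigma$ for every measurable set $A$.

> **Learning protocol.** In each round $t=1,\dots,T$:
> 1. The adversary selects a $\sigma$-smooth distribution $\mu_t$, and hidden valuations $(S_t,B_t)\sim\mu_t$ are drawn.
> 2. The learner offers $P_t$ to the seller and $Q_t$ to the buyer, where $0\le P_t\le Q_t\le1$.
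> 3. The learner earns, without seeing it, the gain from trade $\mathrm{GFT}_t(P_t,Q_t)$, where
> $$\mathrm{GFT}_t(p,q)=\big((B_t-q)+(p-S_t)\big)\,\mathbb I\{S_t\le p\le q\le B_t\}.$$
> 4. The learner observes a feedback $Z_t$.

With *two-bit feedback*, $Z_t=(\mathbb I\{S_t\le P_t\},\mathbb I\{Q_t\le B_t\})$. With *one-bit feedback*, $Z_t$ is the product of these two bits.

Unless stated otherwise, the adversary is *adaptive*, meaning that $\mu_t$ may depend on everything that happened before round $t$. It is *oblivious* if $\mu_1,\dots,\mu_T$ are fixed in advance, and *i.i.d.* if they are also all equal. The regret of an algorithm $\mathcal A$ against an adversary $\mathcal S$ is
$$R_T(\mathcal A,\mathcal S)=\max_{p\le q}\ \mathbb E\Big[\sum_{t=1}^T\big(\mathrm{GFT}_t(p,q)-\mathrm{GFT}_t(P_t,Q_t)\big)\Big].$$
The minimax regret is $\inf_{\mathcal A}\sup_{\mathcal S}R_T(\mathcal A,\mathcal S)$.

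The main theorem of Cesa-Bianchi et al. (2023) is a two-bit lower bound of $T^{3/4}/50^3$, for $\sigma\le1/9$ and $T\ge8008$. Their one-bit algorithm, Blind-Exp3, has regret at most $(2/\sigma+3\ln^{1/3}T)\,T^{3/4}$. Tuning it with knowledge of $\sigma$ gives $\widetilde O(\sigma^{-1/4}T^{3/4})$, which is vacuous once $\sigma\le1/T$. To our knowledge, these are still the best rates for this model. They settle the exponent of $T$, but leave open the dependence on $\sigma$, the logarithmic factor, and the range $\sigma>1/9$.

### 1.1 Overview of results

Throughout the paper, $\sigma\in(0,1)$ and
$$\delta=1-\sigma,\qquad L=\ln\frac1{\sigma\delta}>1,\qquad \mathcal R(T,\sigma)=\min\big\{\delta T,\ (\delta L)^{1/4}T^{3/4}\big\}.$$
All constants hidden by $O,\Omega,\Theta$ are universal.

| | Cesa-Bianchi et al. (2023) | This paper |
|---|---|---|
| Lower bound, two bits | $\Omega(T^{3/4})$ for $\sigma\le1/9$ | $\Omega(\mathcal R(T,\sigma))$ for all $\sigma$ |
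| Upper bound, one bit, $\sigma$ known | $\widetilde O(\sigma^{-1/4}T^{3/4})$ | $O(\mathcal R(T,\sigma))$ |
| Upper bound, one bit, $\sigma$ unknown | $O((1/\sigma+\ln^{1/3}T)\,T^{3/4})$ | $O(\ln(e/\sigma)\,T^{3/4})$ |

*Table 1: Regret against an adaptive $\sigma$-smooth adversary.*

- Every two-bit algorithm suffers regret $\Omega(\mathcal R(T,\sigma))$ (Theorem 1).
- A one-bit algorithm, Quantile-Hedge, has regret $O(\mathcal R(T,\sigma))$ (Theorem 2). Hence **the minimax regret is $\Theta(\mathcal R(T,\sigma))$ in both feedback models, for all $T$ and $\sigma$.**
- Oblivious adversaries already force this regret up to a factor $\ln^{1/4}(8T)$. Moreover, i.i.d. adversaries force regret of order $T^{3/4}$ for every fixed $\sigma<1$ (Theorem 3).
- Against i.i.d. adversaries, regret $O(T^{3/4})$ is achievable whenever $\ln(1/\sigma)\le T^{1/9}$ (Theorem 4). For $\sigma\le1/9$ in this range, the i.i.d. instances of Cesa-Bianchi et al. (2023) are therefore the hardest i.i.d. instances up to constants, and a stronger lower bound needs distributions that change over time.

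In particular, for $\sigma\le1/2$, sublinear regret is possible exactly when $\ln(1/\sigma)=o(T)$.

### 1.2 Technical challenges and our techniques

**The lower bound.** Cesa-Bianchi et al. (2023) place a small spike at one of $K$ positions on a plateau of the expected gain from trade. The spike comes from a checkerboard perturbation that only costly prices can detect. We keep both of these devices.

With $K$ fixed positions, the learner is done as soon as it finds the spike. Our adversary instead tracks the learner's posterior on a hidden price $\theta$. In every round it redraws the $K$ positions as intervals of equal posterior mass, so the learner always faces $K$ equally likely candidates. This continues until the posterior is too concentrated for a smooth distribution to follow, which takes $\Omega(L)$ nats of information. Each costly round supplies only $O(\delta^2/K^3)$ nats. The argument needs a plateau that stays exactly flat for every posterior, and we build one in Section 3.1.

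**The upper bound.** A fixed grid needs a number of points proportional to $1/\sigma$, and Blind-Exp3 pays to explore each of them. We run exponential weights on the continuum, as in Cohen-Addad and Kanade (2017), and explore only at $O(K)$ quantiles of the current weights. Querying quantiles of multiplicative weights is an idea of Okoroafor et al. (2023), who used it to estimate a distribution function.

Between consecutive quantiles we use an optimistic surrogate of the gain from trade. Its average bias is $O(\delta/K)$, however small $\sigma$ is. To remove the $\ln T$ factor, we run one copy of exponential weights on each of $K$ blocks and combine the copies with the Tsallis-entropy method of Audibert and Bubeck (2009).

### 1.3 Additional related works

Without smoothness, the regret is linear (Cesa-Bianchi et al., 2021; Azar et al., 2022). If the budget only has to balance over the whole horizon, smoothness is unnecessary and the rate is $\widetilde\Theta(T^{3/4})$ (Bernasconi et al., 2024; Chen et al., 2025). Lunghi et al. (2025) and Ma et al. (2026) study further relaxations. These algorithms subsidize some trades, which our model forbids.

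Two of our tools have close relatives in that literature. The inclusion–exclusion term in our surrogate also appears in an upper bound of Ma et al. (2026). The bisection in Theorem 4 resembles the adaptive grid of Lunghi et al. (2025). In other related directions, Castiglioni et al. (2026) estimate multivariate distribution functions from one-bit feedback, and Di Gregorio et al. (2026) maximize profit against a smooth adversary under full feedback.

Our results also parallel those for bandits with expert advice. There, Kale (2014) used the Tsallis-entropy method to sharpen a logarithmic factor. Seldin and Lugosi (2016) obtained a nearly tight lower bound by concatenating independent problems, as we do in Theorem 3. Chase et al. (2025) closed the gap with an adaptive adversary that differs from ours. Charging regret to mutual information is in the spirit of Russo and Van Roy (2016).

## 2 Warm-up: the expected gain from trade

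For a finite signed measure or a density $\mu$ on $[0,1]^2$, and for $x\le y$, let
$$G_\mu(x,y)=\int(b-s)\,\mathbb I\{s\le x,\ y\le b\}\,d\mu(s,b),\qquad G_\mu(p)=G_\mu(p,p).$$
For example, $G_\nu(p)=p(1-p)/2$. When valuations follow $\mu$, the pair $(p,q)$ earns at most $G_\mu(q)$ in expectation, with equality if $p=q$. So the benchmark in the regret can be taken to be a single price.

Part (i) of the next lemma is Lemma 1 of Cesa-Bianchi et al. (2023). Part (ii) slightly extends the estimator of Azar et al. (2022).

**Lemma 1.** *Let $\mu$ be $\sigma$-smooth.*

*(i) The map $p\mapsto G_\mu(p)$ is $1/\sigma$-Lipschitz.*

*(ii) For $x\le y$, let $\mathrm{Test}(x,y)$ draw $U$ uniformly from $[0,1]$ and post $(\min\{U,x\},\max\{U,y\})$. Its one-bit feedback has mean $G_\mu(x,y)$.*

*Proof.* For $p<p'$ we have $-\mu(p\le B<p')\le G_\mu(p')-G_\mu(p)\le\mu(p<S\le p')$, which gives (i). In (ii), a trade occurs if and only if $S\le x$, $y\le B$, and $U\in[S,B]$. ∎

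If $\mu$ is $\sigma$-smooth, then $\kappa=(\nu-\sigma\mu)/\delta$ is a probability measure with a density, and
$$\nu=\sigma\mu+\delta\kappa.\tag{1}$$

**Lemma 2.** *Posting the price $1/2$ in every round has regret at most $2\delta T$.*

*Proof.* By (1), $|G_\mu-G_\nu|=\delta|G_\mu-G_\kappa|\le\delta$ for every $\sigma$-smooth $\mu$. The claim follows because $1/2$ maximizes $G_\nu$. ∎

## 3 A sharp lower bound: two bits and two prices

**Theorem 1.** *Let $\sigma\in(0,1)$ and $T\ge1$. For every algorithm $\mathcal A$ with two-bit feedback, there is an adaptive $\sigma$-smooth adversary $\mathcal S$ such that*
$$R_T(\mathcal A,\mathcal S)\ge2^{-27}\,\mathcal R(T,\sigma).$$

The proof has three steps. Section 3.1 builds the distributions used in a single round, Section 3.2 defines the adversary, and Section 3.3 bounds what the learner can find out. We have not optimized the constants.

### 3.1 A hard family of distributions

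Set
$$w=\frac{\sqrt\delta}{32},\qquad W=\Big[\frac12-w,\frac12+w\Big],\qquad \alpha=\frac\delta{512},\qquad (\zeta,M)=\begin{cases}(+1,\ 1/\sigma)&\text{if }\sigma\le1/2,\\(-1,\ 2/\sqrt\delta)&\text{if }\sigma>1/2.\end{cases}$$
In both cases $M\ge2$ and $2\ln M\ge L$. Also $W\subseteq[\frac{15}{32},\frac{17}{32}]$. Fix an integer $K\ge8$.

A *profile* is a measurable function $m:[0,1]\to[0,M/|W|]$ that vanishes outside $W$ and has mass $a=\int m\le1$. To each profile we associate $K+1$ densities.

**The plateau.** For a function $u\ge0$ vanishing outside $W$, define
$$\mathrm{Sel}[u](s,b)=u(s)\,\mathbb I\{\tfrac18\le b-s\le\tfrac38\},\qquad \mathrm{Buy}[u](s,b)=u(b)\,\mathbb I\{\tfrac18\le b-s\le\tfrac38\}.$$
Both are supported in $[0,1]^2$ and have integral $\frac14\int u$. Since $|W|<1/8$, functions of the two types have disjoint supports. Let
$$\Gamma_m=\mathrm{Sel}[m]+\mathrm{Buy}[m],\qquad \phi=\mathrm{Sel}[u_-]+\mathrm{Buy}[u_+],\qquad u_\pm(x)=16\big(\pm(x-\tfrac12)\big)^+\,\mathbb I\{x\in W\}.$$
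Then $0\le\Gamma_m\le M/|W|$ and $\int\Gamma_m=a/2$. Likewise, $0\le\phi\le16w\le1/2$ and $\int\phi=4w^2$.

**The spikes.** Let $F(x)=\int_0^xm$ and $\psi_0=0$. For $k\in[K]$, let
$$\psi_k(x)=\Big(\min\Big\{F(x)-\frac{(k-1)a}K,\ \frac{ka}K-F(x)\Big\}\Big)^+,\qquad I_k=\{x:\psi_k(x)>0\}.$$
The sets $I_k$ are disjoint subintervals of $W$. Each $\psi_k$ is Lipschitz, with $|\psi_k'|\le m$ almost everywhere. The change of variable $y=F(x)$ gives
$$\int_{I_k}m=\frac aK,\qquad \int\psi_k\,m=\frac{a^2}{4K^2},\qquad 0\le\psi_k\le\frac a{2K}.\tag{2}$$

Let $\chi$ equal $-1$ on $[\frac{11}{16},\frac34)$, $+1$ on $[\frac34,\frac{13}{16}]$, and $0$ elsewhere. Put $g_k(s,b)=\psi_k'(s)\chi(b)$, so that $\int g_k=0$. On $W\times[\frac{11}{16},\frac{13}{16}]$ we have $\frac18\le b-s\le\frac38$, and therefore $|g_k|\le\Gamma_m$.

For $k=0,\dots,K$, define
$$f_{m,k}=\frac{1-\phi+2\zeta\alpha\Gamma_m+\alpha g_k}{c_m},\qquad c_m=1-4w^2+\zeta\alpha a.$$
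Note that $1-3\delta/512\le c_m\le2$.

**Claim 1** (Smoothness). *Each $f_{m,k}$ is a probability density, and $1/8\le f_{m,k}\le1/\sigma$ almost everywhere.*

*Proof.* The numerator integrates to $c_m$. It lies between $1-\phi+\zeta\alpha\Gamma_m$ and $1-\phi+3\zeta\alpha\Gamma_m$, and $3\alpha\Gamma_m\le3M\sqrt\delta/32$.

If $\sigma\le1/2$, the numerator is at least $1/2$ and at most $1+\frac3{32\sigma}\le\frac{19}{32\sigma}$, while $c_m\ge\frac{19}{32}$. If $\sigma>1/2$, the numerator lies in $[\frac12-\frac3{16},1]$, while $c_m\ge1-\delta=\sigma$. ∎

We call a pair $(p,q)$ *exploring* if $q>11/16$.

**Claim 2** (Costs of suboptimality and exploration). *Let $G=G_{f_{m,k}}$. For all $\theta\in W$ and $q\in[0,1]$,*
$$c_m\big(G(\theta)-G(q)\big)\ge\frac\alpha{256}\big(\psi_k(\theta)-\psi_k(q)\big)+\frac1{128}\,\mathbb I\{q>\tfrac{11}{16}\}.$$

*Proof.* Write $c_mG=H+\alpha G_{g_k}$, where $H=G_\nu-G_\phi+2\zeta\alpha G_{\Gamma_m}$. Let $H^*=\frac18-w^2+\zeta\alpha a/8$. For a price $p$, let $z=|p-\frac12|$, so that $G_\nu(p)=\frac18-z^2/2$.

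Suppose first that $z\le1/16$. Then $p$ is accepted by every buyer in the support of $\mathrm{Sel}[u]$ and by every seller in the support of $\mathrm{Buy}[u]$. Since $\int_{1/8}^{3/8}y\,dy=1/16$,
$$G_{\mathrm{Sel}[u]}(p)=\frac1{16}\int_0^pu,\qquad G_{\mathrm{Buy}[u]}(p)=\frac1{16}\int_p^1u.$$
Hence $G_{\Gamma_m}(p)=a/16$ and $G_\phi(p)=w^2-\min\{z,w\}^2/2$. It follows that $H(p)=H^*-(z^2-w^2)^+/2$. In particular, $H=H^*$ on $W$.

Suppose next that $z>1/16$. Then $p\notin W$, so one of the two terms of $G_{\Gamma_m}(p)$ vanishes and $0\le G_{\Gamma_m}(p)\le a/16$. As $G_\phi\ge0$,
$$H(p)\le H^*+w^2+\frac\alpha8-\frac{z^2}2\le H^*+\frac1{512}-\frac{z^2}2.$$
Thus $H\le H^*$ everywhere, and $H(p)\le H^*-1/64$ for $p>11/16$.

It remains to consider the perturbation. We have $\int\chi=0$ and $\int b\,\chi(b)\,db=1/256$. So for $p\le11/16$,
$$G_{g_k}(p)=\int_0^p\psi_k'(s)\int(b-s)\chi(b)\,db\,ds=\frac{\psi_k(p)}{256}.$$
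For $p>11/16$ we have $\psi_k(p)=0$ and $\alpha|G_{g_k}(p)|\le\alpha\int|g_k|\le\alpha\le1/128$. Combining these facts proves the claim. ∎

Let $\mathcal L^{m,k}_{p,q}$ be the law of the two-bit feedback at $(p,q)$ under $f_{m,k}$.

**Claim 3** (Feedback). *The laws $\mathcal L^{m,k}_{p,q}$ and $\mathcal L^{m,0}_{p,q}$ coincide unless $(p,q)$ is exploring, $k\ge1$, and $p\in I_k$. In every case their Kullback–Leibler divergence, in either order, is at most $2\alpha^2/K^2$.*

*Proof.* The four outcomes correspond to the four rectangles into which $(p,q)$ cuts the unit square. Since $\int\psi_k'=\int\chi=0$, the integral of $g_k$ over each rectangle is $\pm\psi_k(p)\int_q^1\chi$. This vanishes unless $k\ge1$, $p\in I_k$, and $\frac{11}{16}<q<\frac{13}{16}$.

In that case, the two probabilities of each outcome differ by at most $\frac\alpha{c_m}\cdot\frac1{2K}\cdot\frac1{16}\le\frac\alpha{16K}$. Each rectangle has area at least $\frac{15}{32}\cdot\frac3{16}>\frac1{16}$. By Claim 1, it has probability at least $1/128$ under both densities. The KL divergence is at most the $\chi^2$ divergence, which is at most $4\cdot128\cdot\alpha^2/(16K)^2=2\alpha^2/K^2$. ∎

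We will choose $K$ of the form $K_\lambda=8\lceil(\alpha^3T/\lambda)^{1/4}\rceil$ with $\lambda>0$. Using $x\le\lceil x\rceil\le2\max\{1,x\}$ and $\alpha=2^{-9}\delta$, we get
$$\frac{\lambda K_\lambda^3}{\alpha^2}\ge2^{12}\,\frac{\alpha T}{K_\lambda},\qquad \frac{\alpha T}{K_\lambda}\ge2^{-13}\min\big\{\delta T,\ (2\delta\lambda)^{1/4}T^{3/4}\big\}.\tag{3}$$

### 3.2 An adversary that follows the posterior

Let $K=K_{\ln M}$. For each $\theta\in W$ we define an adversary $\mathcal S_\theta$. It maintains a probability density $\pi_t$ supported on $W$, starting from the uniform density $\pi_1$.

> **Adversary $\mathcal S_\theta$, round $t$.**
> 1. Let $A_t=\{x\in W:\pi_t(x)\le M/|W|\}$ and $m_t=\pi_t\,\mathbb I_{A_t}$. Write $a_t$, $\psi_{t,k}$, $I_{t,k}$ for the mass, spikes, and intervals of the profile $m_t$.
> 2. For $x\in W$, let $k_t(x)=k$ if $x\in A_t\cap I_{t,k}$, and $k_t(x)=0$ if there is no such $k$.
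> 3. Draw the valuations from $f_{m_t,k_t(\theta)}$.
> 4. After the round, set $\pi_{t+1}(x)\propto\pi_t(x)\,\mathcal L^{m_t,k_t(x)}_{P_t,Q_t}(Z_t)$.

By Claim 1, $\mathcal S_\theta$ is an adaptive $\sigma$-smooth adversary. The functions $\pi_t$, $m_t$, and $k_t$ are piecewise constant. They are computed from the history $\mathcal H_t=(P_s,Q_s,Z_s)_{s<t}$ alone, without using $\theta$.

Now draw $\theta$ uniformly from $W$ and let the learner face $\mathcal S_\theta$. Define
$$\bar R=\mathbb E\Big[\sum_{t=1}^T\big(\mathrm{GFT}_t(\theta,\theta)-\mathrm{GFT}_t(P_t,Q_t)\big)\Big].$$
Some $\theta$ satisfies $R_T(\mathcal A,\mathcal S_\theta)\ge\bar R$, so it suffices to bound $\bar R$ from below. The family $(\mathcal S_\theta)$ does not depend on $\mathcal A$. We may therefore condition on the random seed of $\mathcal A$ and assume that it is deterministic.

Step 4 is Bayes' rule. By induction, $\pi_t$ is the conditional density of $\theta$ given $\mathcal H_t$. Hence (2) gives, for every $k\in[K]$,
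$$\mathbb P\big(k_t(\theta)=k\mid\mathcal H_t\big)=\frac{a_t}K.\tag{4}$$
The price $Q_t$ is determined by $\mathcal H_t$ and lies in at most one $I_{t,k}$. So (2) also gives
$$\mathbb E\big[\psi_{t,k_t(\theta)}(\theta)\mid\mathcal H_t\big]=\frac{a_t^2}{4K},\qquad \mathbb E\big[\psi_{t,k_t(\theta)}(Q_t)\mid\mathcal H_t\big]\le\frac{a_t}K\cdot\frac{a_t}{2K}\le\frac{a_t^2}{8K}.$$

Let $N$ be the expected number of exploring rounds. We apply Claim 2 with $q=Q_t$, take the expectation given $\mathcal H_t$, and divide by $c_{m_t}\le2$. Summing over $t$ yields
$$\bar R\ge2^{-12}\,\frac\alpha K\sum_{t=1}^T\mathbb E[a_t^2]+2^{-8}N.\tag{5}$$

### 3.3 The posterior concentrates slowly

By (5), the learner must make $a_t$ small. The next claim shows that this takes many exploring rounds.

**Claim 4.** *For every $t\le T$, we have $\mathbb E[1-a_t]\le\dfrac{8\alpha^2N}{K^3\ln M}$.*

*Proof.* Let $J_t=\mathbb E[\ln(|W|\pi_t(\theta))]$, which is the mutual information between $\theta$ and $\mathcal H_t$. Then $J_1=0$. Abbreviate $\mathcal L^k=\mathcal L^{m_t,k}_{P_t,Q_t}$ and $\bar{\mathcal L}=\int\mathcal L^{k_t(x)}\pi_t(x)\,dx$. By step 4,
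$$J_{t+1}-J_t=\mathbb E\big[\mathrm{KL}(\mathcal L^{k_t(\theta)}\,\|\,\bar{\mathcal L})\big]=\mathbb E\big[\mathrm{KL}(\mathcal L^{k_t(\theta)}\,\|\,\mathcal L^0)\big]-\mathbb E\big[\mathrm{KL}(\bar{\mathcal L}\,\|\,\mathcal L^0)\big].$$
The price $P_t$ lies in at most one $I_{t,k}$. By Claim 3 and (4), the right-hand side is at most $\frac1K\cdot\frac{2\alpha^2}{K^2}\,\mathbb P(Q_t>\frac{11}{16})$. Therefore $J_t\le2\alpha^2N/K^3$.

For a lower bound on $J_t$, let $r=|W|\pi_t$. Since $r$ has average $1$ on $W$,
$$J_t=\mathbb E\Big[\frac1{|W|}\int_W(r\ln r-r+1)\Big].$$
The integrand is nonnegative. Where $r>M$, it is at least $r(\ln M-1+1/M)$, because $\ln x-1+1/x$ increases on $[1,\infty)$. Moreover, $\ln M-1+1/M\ge\frac14\ln M$ for $M\ge2$: this holds at $M=2$, and the difference increases from there. Thus $J_t\ge\frac14\ln M\cdot\mathbb E[1-a_t]$. ∎

*Proof of Theorem 1.* Suppose first that $N\le K^3\ln M/(16\alpha^2)$. Claim 4 gives $\mathbb E[a_t]\ge1/2$, so $\mathbb E[a_t^2]\ge1/4$ for all $t$. By (5), $\bar R\ge2^{-14}\alpha T/K$.

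Otherwise, (5) and the first inequality in (3) give $\bar R\ge2^{-12}K^3\ln M/\alpha^2\ge\alpha T/K$.

In both cases, the second inequality in (3) and $2\ln M\ge L$ give $\bar R\ge2^{-27}\mathcal R(T,\sigma)$. ∎

## 4 A matching upper bound: one bit and two prices

We begin with the surrogate reward. Given a partition of $[0,1]$ into intervals, which we call *cells*, define for $p$ in the cell $[l,r]$
$$\beta(p)=G_\nu(p)-G_\nu(l,r),\qquad h(p)=\beta(p)+\delta G_\mu(l)+\delta G_\mu(r)+(\sigma-\delta)G_\mu(l,r).$$
A shared endpoint is assigned to either of its cells. The learner knows $\beta(p)\in[0,1/8]$ and can estimate the other three terms by Lemma 1(ii).

**Lemma 3** (Optimistic surrogate). *Let $\mu$ be $\sigma$-smooth and let $\pi$ be a probability density on $[0,1]$. If every cell has length at most $1/K$ and $\pi$-mass at most $1/K$, then*
$$h(p)\ge G_\mu(p)-\frac\delta K\quad\text{for all }p,\qquad \int(h-G_\mu)\,\pi\le\frac{4\delta}K.$$

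*Proof.* By (1), for $p$ in the cell $[l,r]$,
$$h(p)-G_\mu(p)=\delta\big[G_\mu(l)+G_\mu(r)-G_\mu(l,r)-G_\mu(p)\big]+\delta\big[G_\kappa(p)-G_\kappa(l,r)\big].$$
Over the set $\{s\le b\}$, the first bracket is the $\mu$-integral of
$$(b-s)\big(\mathbb I\{l\in[s,b]\text{ or }r\in[s,b]\}-\mathbb I\{p\in[s,b]\}\big),$$
and the second is the $\kappa$-integral of
$$(b-s)\big(\mathbb I\{p\in[s,b]\}-\mathbb I\{[l,r]\subseteq[s,b]\}\big).$$
The second integrand is nonnegative. The first is negative only if $l<s\le b<r$, and it is then at least $-1/K$. This proves the first inequality.

Both integrands are at most $1$ and vanish unless $s$ or $b$ lies in $[l,r]$. Call this event $E_{[l,r]}$. Since $\mu$ and $\kappa$ have densities, $\sum_C(\mu(E_C)+\kappa(E_C))\le4$, where the sum is over the cells. Each cell has $\pi$-mass at most $1/K$, so the second inequality follows. ∎

The algorithm works with nonnegative estimates $\hat\ell_t$ of the loss $4-h$. It uses the blocks $\mathcal B_j=[\frac{j-1}K,\frac jK]$, $j\in[K]$, and the coefficients $(\xi_1,\xi_2,\xi_3)=(\delta,\delta,\sigma-\delta)$.

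> **Quantile-Hedge.** *Input:* an integer $K\ge1$, an exploration rate $\gamma\in(0,1]$, and learning rates $\eta,\eta_0>0$. In each round $t$:
> 1. For each $j$, let $\rho_{t,j}$ be the probability density on $\mathcal B_j$ proportional to $\exp(-\eta\sum_{s<t}\hat\ell_s)$.
> 2. Let $x_t$ minimize $\eta_0\sum_{s<t}\langle x,\Lambda_s\rangle-2\sum_j\sqrt{x_j}$ over the probability simplex in $\mathbb R^K$. Put $\pi_t=\sum_jx_{t,j}\rho_{t,j}$.
> 3. Cut each $\mathcal B_j$ into $n_{t,j}=\lceil Kx_{t,j}\rceil$ cells of equal $\rho_{t,j}$-mass. Let $n_t=\sum_jn_{t,j}$, and let $\beta_t$ be the function $\beta$ of this partition.
> 4. With probability $1-\gamma$, post a single price drawn from $\pi_t$ and set $Y_{t,C}=0$ for all cells $C$.
> 5. Otherwise, draw a cell $C=[l,r]$ and an index $i\in\{1,2,3\}$ uniformly and independently. Run $\mathrm{Test}(l,l)$, $\mathrm{Test}(r,r)$, or $\mathrm{Test}(l,r)$ for $i=1,2,3$ respectively. Set $Y_{t,C}=\frac{3n_t}\gamma(1-\xi_iZ_t)$, and $Y_{t,C'}=0$ for all other cells $C'$.
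> 6. For $p$ in the cell $C$, set $\hat\ell_t(p)=1-\beta_t(p)+Y_{t,C}$. For each $j$, set $\Lambda_{t,j}=\int\hat\ell_t\,\rho_{t,j}$.

**Theorem 2.** *Consider one-bit feedback and any adaptive $\sigma$-smooth adversary. If $\delta^3T\ge L$, then Quantile-Hedge with*
$$K=\big\lfloor(\delta^3T/L)^{1/4}\big\rfloor,\qquad\gamma=\frac\delta K,\qquad\eta_0=\frac15\sqrt{\frac\gamma T},\qquad\eta=\frac15\sqrt{\frac{\gamma L}{KT}}$$
*has regret at most $43\,\mathcal R(T,\sigma)$. If $\delta^3T<L$, always posting $1/2$ has regret at most $2\,\mathcal R(T,\sigma)$.*

*Moreover, a version of Quantile-Hedge that does not use $\sigma$ has regret at most $(38+5\ln(1/\sigma))\,T^{3/4}$.*

*Proof.* If $\delta^3T<L$, then $\mathcal R(T,\sigma)=\delta T$ and Lemma 2 applies. Assume now that $\delta^3T\ge L$, so that $\mathcal R(T,\sigma)=(\delta L)^{1/4}T^{3/4}$.

The square-root term in step 2 forces $x_{t,j}>0$. Hence $n_{t,j}\ge1$ and $n_t\le2K$. A cell in $\mathcal B_j$ has length at most $1/K$ and $\pi_t$-mass $x_{t,j}/n_{t,j}\le1/K$. So Lemma 3 applies to the surrogate $h_t$ built from $\mu_t$ and the cells of round $t$.

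**Moments of the estimates.** Let $\mathbb E_t$ denote expectation given $\mu_t$ and everything before round $t$. Each pair $(C,i)$ is selected with probability $\gamma/(3n_t)$, independently of the valuations. By Lemma 1(ii),
$$\mathbb E_t[\hat\ell_t(p)]=4-h_t(p).\tag{6}$$
We have $1-\xi_iZ_t\in[0,1]$ for $i=1,2$, and $1-\xi_3Z_t\in[0,2]$. Therefore
$$Y_{t,C}\ge0,\qquad\mathbb E_t[Y_{t,C}]\le4,\qquad\mathbb E_t[Y_{t,C}^2]\le\frac{3n_t}\gamma(1+1+4)\le\frac{36K}\gamma.$$
Also, $0\le\Lambda_{t,j}\le1+n_{t,j}^{-1}\sum_{C\subseteq\mathcal B_j}Y_{t,C}$, and at most one $Y_{t,C}$ is nonzero. It follows that
$$\mathbb E_t[\hat\ell_t(p)^2]\le9+\frac{36K}\gamma\le\frac{45K}\gamma,\qquad\mathbb E_t[\Lambda_{t,j}^2]\le9+\frac{36K}{\gamma n_{t,j}}\le\frac{45}{\gamma x_{t,j}}.\tag{7}$$

**Reduction to the estimates.** Fix a price $p^*$ and a block $\mathcal B_{j^*}$ containing it. Fix an interval $A\subseteq\mathcal B_{j^*}$ of length $\sigma\delta/K$ that contains $p^*$, and write $\operatorname{avg}_A$ for the average over $A$.

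By Lemmas 1(i) and 3, $G_{\mu_t}(p^*)\le\operatorname{avg}_Ah_t+2\delta/K$. The learner's conditional expected gain in round $t$ is at least
$$(1-\gamma)\int G_{\mu_t}\pi_t\ge\int h_t\pi_t-\frac{4\delta}K-\gamma.$$
By (6) and the identity $\int\hat\ell_t\pi_t=\langle x_t,\Lambda_t\rangle$, the regret against $p^*$ is at most
$$\Big(\gamma+\frac{6\delta}K\Big)T+\mathbb E\Big[\sum_t\big(\langle x_t,\Lambda_t\rangle-\Lambda_{t,j^*}\big)\Big]+\mathbb E\Big[\sum_t\big(\Lambda_{t,j^*}-\operatorname{avg}_A\hat\ell_t\big)\Big].$$

**The two levels.** Since the losses are nonnegative, the following standard inequalities hold for every realization. Appendix A proves them.
$$\sum_t\big(\langle x_t,\Lambda_t\rangle-\Lambda_{t,j^*}\big)\le\frac{2\sqrt K}{\eta_0}+\eta_0\sum_t\sum_jx_{t,j}^{3/2}\Lambda_{t,j}^2,\tag{8}$$
$$\sum_t\big(\Lambda_{t,j^*}-\operatorname{avg}_A\hat\ell_t\big)\le\frac1\eta\ln\frac1{K|A|}+\frac\eta2\sum_t\int\hat\ell_t^{\,2}\rho_{t,j^*}.\tag{9}$$
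We take expectations and use (7), $\sum_j\sqrt{x_{t,j}}\le\sqrt K$, and $\ln\frac1{K|A|}=L$. The regret is then at most
$$\Big(\gamma+\frac{6\delta}K\Big)T+\frac{2\sqrt K}{\eta_0}+\frac{45\eta_0\sqrt K\,T}\gamma+\frac L\eta+\frac{45\eta KT}{2\gamma}.\tag{10}$$
With the stated parameters, this equals $7\delta T/K+(19+9.5\sqrt L)\,K\sqrt{T/\delta}$. We have $L>1$, and $K$ lies between $\frac12(\delta^3T/L)^{1/4}$ and $(\delta^3T/L)^{1/4}$. So the regret is at most $(14+29)(\delta L)^{1/4}T^{3/4}$.

**Unknown $\sigma$.** Use $(\xi_1,\xi_2,\xi_3)=(1,1,-1)$, together with
$$K=\lfloor T^{1/4}\rfloor,\qquad\gamma=\frac1K,\qquad\eta_0=\frac15\sqrt{\frac\gamma T},\qquad\eta=\frac15\sqrt{\frac\gamma{KT}}.$$
For any $\mu$ with a density, the proof of Lemma 3 remains valid with $(\sigma,\delta,\kappa)$ replaced by $(0,1,\nu)$. Taking $|A|=\sigma/K$, we obtain (10) with $1$ in place of $\delta$ and $\ln(1/\sigma)$ in place of $L$. The regret is thus at most
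$$\frac{7T}K+\Big(23.5+5\ln\frac1\sigma\Big)K\sqrt T\le\Big(38+5\ln\frac1\sigma\Big)T^{3/4}.\qquad∎$$

## 5 Weaker adversaries: oblivious and i.i.d.

The adversary of Section 3 reacts to the learner. Without this ability it loses at most a factor of order $\ln^{1/4}(8T)$.

**Theorem 3.** *Let $\sigma\in(0,1)$ and $T\ge1$. Every algorithm with two-bit feedback suffers regret at least*

*(i) $2^{-25}\min\{\delta T,\ \delta^{1/4}T^{3/4}\}$ against some i.i.d. $\sigma$-smooth adversary;*

*(ii) $2^{-25}\min\{\delta T,\ (\delta L/\ln(8T))^{1/4}T^{3/4}\}$ against some oblivious $\sigma$-smooth adversary.*

An adversary that must keep its distribution fixed loses much more.

**Theorem 4.** *There is a one-bit algorithm with regret $O(T^{3/4})$ against every i.i.d. $\sigma$-smooth adversary such that $\ln(1/\sigma)\le T^{1/9}$.*

Both proofs are in Appendix B. As an example, take $\ln(1/\sigma)=T^{1/9}$. The minimax regret is then $\Theta(T^{3/4})$ against i.i.d. adversaries, $\widetilde\Theta(T^{7/9})$ against oblivious ones, and $\Theta(T^{7/9})$ against adaptive ones.

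## 6 Conclusions and open problems

Against an adaptive smooth adversary, the minimax regret with two prices and partial feedback is $\Theta(\mathcal R(T,\sigma))$ for all values of both parameters. In particular, the second bit of feedback is worth at most a constant factor.

Three questions remain open. Is the factor $\ln^{1/4}(8T)$ between our oblivious and adaptive bounds real? What is the i.i.d. rate when $\ln(1/\sigma)>T^{1/9}$? Can an algorithm attain $\mathcal R(T,\sigma)$ without knowing $\sigma$?

## A Missing proofs from Section 4

**Proof of (8).** Let $\Phi_t(x)=\sum_{s<t}\langle x,\Lambda_s\rangle-\frac2{\eta_0}\sum_j\sqrt{x_j}$. Its minimizer $x_t$ lies in the relative interior of the simplex. Hence, for every $y$ in the simplex,
$$\Phi_t(y)-\Phi_t(x_t)=\sum_j\frac{(\sqrt{y_j}-\sqrt{x_{t,j}})^2}{\eta_0\sqrt{x_{t,j}}}.$$
For real numbers $x>0$ and $y,\ell\ge0$,
$$(x-y)\ell\le2\sqrt x\,(\sqrt x-\sqrt y)\,\ell\le\frac{(\sqrt x-\sqrt y)^2}{\eta_0\sqrt x}+\eta_0x^{3/2}\ell^2.$$
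Applying these two facts with $y=x_{t+1}$ gives
$$\Phi_{t+1}(x_{t+1})-\Phi_t(x_t)\ge\langle x_t,\Lambda_t\rangle-\eta_0\sum_jx_{t,j}^{3/2}\Lambda_{t,j}^2.$$
Now sum over $t$, and use $\Phi_1(x_1)=-2\sqrt K/\eta_0$ and $\Phi_{T+1}(x_{T+1})\le\Phi_{T+1}(e_{j^*})\le\sum_t\Lambda_{t,j^*}$. ∎

**Proof of (9).** Let $V_t=K\int_{\mathcal B_{j^*}}\exp(-\eta\sum_{s<t}\hat\ell_s)$, so that $V_1=1$. From $e^{-x}\le1-x+x^2/2$ for $x\ge0$ and $\ln y\le y-1$, we get
$$\ln\frac{V_{t+1}}{V_t}\le-\eta\Lambda_{t,j^*}+\frac{\eta^2}2\int\hat\ell_t^{\,2}\rho_{t,j^*}.$$
Restricting the integral to $A$ and applying Jensen's inequality gives $\ln V_{T+1}\ge\ln(K|A|)-\eta\sum_t\operatorname{avg}_A\hat\ell_t$. Summing the first bound over $t$ and comparing it with the second proves (9). ∎

## B Missing proofs from Section 5

### B.1 Proof of Theorem 3

We use the notation of Section 3.1. Let $n\in[T]$ be such that $K=K_n$ satisfies $K^{n-1}\le M$. Split the horizon into $n$ consecutive phases of lengths $T_i\le2T/n$.

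**The adversary.** Draw $\theta$ uniformly from $W_1=W$. In phase $i$, let $m$ be the uniform density on $W_i$. Its intervals $I_1,\dots,I_K$ divide $W_i$ into $K$ equal parts, and almost surely $\theta\in I_{k_i}$ for a unique $k_i$. The adversary uses $f_{m,k_i}$ throughout the phase and sets $W_{i+1}=I_{k_i}$.

Since $m\le K^{i-1}/|W|\le M/|W|$, the function $m$ is a profile of mass $1$. For fixed $\theta$, this adversary is oblivious and $\sigma$-smooth, and it is i.i.d. if $n=1$. As in Section 3.2, it suffices to bound $\bar R$ from below for a deterministic learner.

**One phase.** Condition on $W_i$ and on the history before phase $i$. Then $k_i$ is uniform on $[K]$. Given $k_i$, the point $\theta$ is uniform on $I_{k_i}$. By (2), $\mathbb E[\psi_{k_i}(\theta)]=1/(4K)$.

Let $N_0=\lceil K^3/(128\alpha^2)\rceil\le K^3/(64\alpha^2)$. Let $E$ be the event that the phase contains at least $N_0$ exploring rounds. Truncate the feedback sequence of the phase after its $N_0$-th exploring round, if there is one. Let $\mathbb P^k$ be the law of the truncated sequence when valuations follow $f_{m,k}$.

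By the chain rule and Claim 3,
$$\sum_{k=1}^K\mathrm{KL}(\mathbb P^0\|\mathbb P^k)\le\frac{2\alpha^2N_0}{K^2}\le\frac K{32}.$$
By Pinsker's and Jensen's inequalities, the total variation distance between $\mathbb P^0$ and $\mathbb P^k$ is at most $1/8$ on average over $k\in[K]$.

Fix a round $t$ of the phase. The events $\{Q_t\in I_k\}\setminus E$, for $k\in[K]$, are disjoint and determined by the truncated sequence. Hence
$$\mathbb P(Q_t\in I_{k_i})\le\frac1K+\frac18+\mathbb P(E)\le\frac14+\mathbb P(E).$$
By Claim 2 and $\psi_k\le1/(2K)$, the expected regret of the phase against $\theta$, multiplied by $c_m$, is at least
$$\frac{\alpha T_i}{256}\Big(\frac1{4K}-\frac{1/4+\mathbb P(E)}{2K}\Big)+\frac{N_0}{128}\mathbb P(E)=\frac{\alpha T_i}{2^{11}K}+\mathbb P(E)\Big(\frac{N_0}{128}-\frac{\alpha T_i}{2^9K}\Big).$$
The last term is nonnegative, because (3) gives $N_0/128\ge\alpha T/(4nK)\ge\alpha T_i/(8K)$.

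**Conclusion.** Summing over the phases and using $c_m\le2$ and (3),
$$\bar R\ge2^{-12}\,\frac{\alpha T}K\ge2^{-25}\min\big\{\delta T,\ (2\delta n)^{1/4}T^{3/4}\big\}.$$
Taking $n=1$ proves (i).

For (ii), take $n=\min\{T,\,1+\lfloor\ln M/\ln(8T)\rfloor\}$. This choice satisfies $K_n^{n-1}\le M$, because $K_n\le8T$. If $n=T$, the minimum in the bound on $\bar R$ equals $\delta T$. Otherwise $2n\ge2\ln M/\ln(8T)\ge L/\ln(8T)$. ∎

### B.2 Proof of Theorem 4

Assume $T\ge2$. Let $\mu$ be the distribution of the valuations, let $G=G_\mu$, and let $p^*$ attain $G^*=\max_pG(p)$. For $l\le r$, let $\tau(l,r)=\mu(S\le l,\,r\le B)$ be the probability of a trade at $(l,r)$. Define
$$\begin{aligned}v(l,r)&=r-l+\tau(l,l)+\tau(r,r)-2\tau(l,r)\\&=r-l+\mu(S\le l\le B<r)+\mu(l<S\le r\le B).\end{aligned}$$
This quantity has three properties.

- (a) Its sum over intervals with disjoint interiors is at most $3$.
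- (b) It satisfies $v(l,r)\le3(r-l)/\sigma$.
- (c) If $l\le p\le q\le r$, the expected gain of $(p,q)$ is within $v(l,r)$ of $G(l)$.

Properties (a) and (b) follow from the second expression for $v$. For (c), the gains of $(p,q)$ and $(l,l)$ differ by at most $r-l$ when $[S,B]$ contains both of $l,r$ or neither. They differ by at most $1$ when it contains exactly one.

**Estimates.** We estimate $v(l,r)$ by repeatedly posting $(l,l)$, $(r,r)$, and $(l,r)$. We estimate $G(l)$ by repeating $\mathrm{Test}(l,l)$. By Hoeffding's inequality, $O(\varepsilon^{-2}\ln T)$ fresh rounds give an estimate with error at most $\varepsilon$, except with probability $T^{-2}$.

The algorithm halts at time $T$, so it makes at most $T$ estimates. Failures therefore add at most $1$ to the regret, and below we assume that all estimates are accurate.

To *bisect at accuracy $\varepsilon$* means to estimate $v$ on an interval with error at most $\varepsilon$ and, if the estimate exceeds $2\varepsilon$, to halve the interval and recurse. The final intervals, called leaves, have $v\le3\varepsilon$. The halved intervals have $v>\varepsilon$.

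By (a), at most $3/\varepsilon$ dyadic intervals of any given length are halved. By (b), for $\varepsilon\ge T^{-1/4}$ this happens for at most $d=O(\ln(T/\sigma))$ lengths. The hypothesis on $\sigma$ gives $d\ln T=O(T^{1/8})$.

**Stage 1.** Let $\varepsilon_1=T^{-1/8}$. Bisect $[0,1]$ at accuracy $\varepsilon_1$. Estimate $G$ with error at most $\varepsilon_1$ at the left endpoint of each leaf, and keep the leaves whose estimate is within $5\varepsilon_1$ of the largest.

There are $O(d/\varepsilon_1)=O(T^{1/4})$ leaves, and the stage lasts $O(d\,\varepsilon_1^{-3}\ln T)=O(T^{1/2})$ rounds. By (c), a leaf containing $p^*$ has estimate at least $G^*-4\varepsilon_1$, so it is kept. Every kept leaf $[l,r]$ has $G(l)\ge G^*-10\varepsilon_1$. By (c) again, any pair of prices inside a kept leaf has expected regret at most $13\varepsilon_1$.

**Stage 2.** Let $\varepsilon_2=T^{-1/4}$. Bisect each kept leaf at accuracy $\varepsilon_2$ and *mark* its left endpoint. Then scan the remaining left endpoints $x$ of its new leaves in increasing order. With $x'$ the last marked point, estimate $v(x',x)$ with error at most $\varepsilon_2$, and mark $x$ if the estimate exceeds $2\varepsilon_2$.

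By (a), the scans mark at most $3/\varepsilon_2$ points in total. So there are $O(T^{1/4})$ marked points overall. By (c), the left endpoint $x$ of a new leaf containing $p^*$ has $G(x)\ge G^*-3\varepsilon_2$. Either $x$ is marked, or $v(x',x)\le3\varepsilon_2$ for a marked point $x'$. In both cases some marked point has $G\ge G^*-6\varepsilon_2$.

The stage lasts $O(d\,\varepsilon_2^{-3}\ln T)=O(T^{7/8})$ rounds. Each round posts a pair inside one kept leaf, so the regret of the stage is $O(\varepsilon_1T^{7/8})=O(T^{3/4})$.

**Stage 3.** The bandit algorithm MOSS has expected regret $O(\sqrt{kn})$ over $n$ rounds on $k$ arms with i.i.d. rewards in $[0,1]$ (Audibert and Bubeck, 2009). Run it for $n=\lceil T^{3/4}\rceil$ rounds with the marked points as arms. A pull of $x$ is a call to $\mathrm{Test}(x,x)$, whose feedback has mean $G(x)$. These rounds cost at most $n$.

Then choose one of the $n$ rounds uniformly at random, and post the price pulled in that round until time $T$. Its expected gap to $G^*$ is at most $6\varepsilon_2+O(\sqrt{T^{1/4}/n})=O(T^{-1/4})$.

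Each stage contributes $O(T^{3/4})$ to the regret, which proves the theorem. ∎
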